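\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calN}{\mathcal{N}}

\begin{document}
\title{Sharp Sample Complexity of Universal Clustering\\ by Workers with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider sorting $\ell$ objects into at most $\tau$ classes using an unknown crowd whose members remember their earlier answers. For distance quality $\theta_d$ and memory quality $\theta_m$, Raman and Varshney placed the number of responses needed per object between the orders $(\theta_d^2+\theta_m)^{-1}$ and $(\theta_d+\theta_m)^{-2}$. This paper closes the gap and shows that neither bound is tight. For fixed $\tau$ and error probability $\epsilon$, the sample complexity has order $\log(\ell/\epsilon)/(\theta_d^2+\theta_m/\log(1/\theta_m))$, jointly in all four parameters. Three fixed presentation orders achieve it, and the converse holds even for adaptive orders and a known crowd. We then find the leading constant at high reliability. For $\tau\ge3$, small qualities and many objects, the optimal error exponent is asymptotic to $\max_{0\le s\le1}\{2s\theta_m/\log(1/\theta_m)+s(1-s)\theta_d^2\}$.
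\end{abstract}

\section{Introduction}

A crowdsourcing platform seldom knows how its workers behave on a new task. It may then be unable to name the class of an object, but it can still hope to group the objects correctly. Two kinds of evidence are available. Different classes may elicit different distributions of answers, and a worker's answer may echo the one she gave to the last similar object.

Raman and Varshney \cite{RV} introduced a unified worker model with both effects, measured by a distance quality $\theta_d$ and a memory quality $\theta_m$. At fixed qualities they found the cost per object to be of order $\log\ell$. At fixed $\ell$ they gave the bounds $O((\theta_d+\theta_m)^{-2})$ and $\Omega((\theta_d^2+\theta_m)^{-1})$ \cite[Sec.~V]{RV}. These differ quadratically for a crowd that offers only memory, so they do not tell an employer how much memory is worth a given amount of distance. We answer this question.

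\subsection{Prior Work}

For workers without memory, order-optimal budgets \cite{KOS} and exact error exponents \cite{GLZ} are known. Exponents have also been derived for universal outlier detection among independent sequences \cite{LNV}, and for testing a given joint law against independence \cite{LP}.

The work closest to our treatment of memory concerns testing whether a conditional mutual information is zero or at least $\theta$. Bhattacharyya, Gayen, Price and Vinodchandran \cite{BGPV} showed that, for fixed alphabets and confidence, the plug-in test needs $O(\theta^{-1}\log(1/\theta))$ samples. They also gave a rare-symbol example for which one such test requires this many. Comparisons with the Hellinger distance, and the dependence on the alphabets, are developed in \cite{FO,SST,Svet}. The statistical step of our first algorithm follows this line of work, and our hard crowds are Markov versions of the rare-symbol example.

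Gao, Wang and Aragam \cite{GWA} convert testing rates into optimal rates for learning poly-forests from i.i.d.\ samples. The networks here need not be poly-forests. Moreover, the system changes the network whenever it reorders the objects, and a single network does not determine the clustering.

\subsection{Main Contributions}

We first determine the order of the sample complexity (Theorems~\ref{thm:ach} and \ref{thm:conv}). The algorithm uses three fixed orders and works for all $\ell>\tau$. That of \cite{RV} needs $\ell>\tau^2$ and a number of orders that grows with $\log(1/\epsilon)$. The converse shows that the factors $\log(\ell/\epsilon)$ and $\log(1/\theta_m)$ multiply, even when each order is chosen after seeing all earlier responses.

We then determine the error exponent to first order, including its constant (Theorems~\ref{thm:expach} and \ref{thm:expconv}). The two qualities do not simply add. Once $2\theta_m/\log(1/\theta_m)$ exceeds $\theta_d^2$, distance contributes nothing to the leading term.

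\section{Model}

\subsection{System}

Fix $\ell>\tau\ge2$. The objects $a\in[\ell]$ have i.i.d.\ labels $T_a\in[\tau]$ with unknown prior $P_T$. The correct clustering $P^*$ is the partition of $[\ell]$ by label. Each of $n$ workers sees all objects, in an order chosen by the system, and answers each with a symbol of $\calY=[\tau]\cup\{\xi\}$, where $\xi$ is the null response. Put $q=\tau+1$.

Logarithms are natural. We write $\delta(p,p')=\max_S|p(S)-p'(S)|$ and $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Both $2\delta^2$ and $h^2$ are at most the KL divergence $D$, and marginalization does not increase $h$.

\subsection{Workers}

Given an order $\sigma$, let $a^-$ be the object shown just before $a$, and let $\tilde a$ be the last object of the same class shown before $a$. Let $\calN_a$ consist of those of $a^-,\tilde a$ that exist. In the unified model of \cite{RV}, workers respond independently given the labels and orders, and the responses $(Y_a)$ of one worker satisfy
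\begin{align}
\Pr[Y^\ell=y^\ell\mid T^\ell=t^\ell,\sigma]&=\prod_a Q(y_a\mid y_{\calN_a},t_a),\label{eq:markov}\\
\Pr[Y_a=y\mid T^\ell=t^\ell,\sigma]&=Q_{t_a}(y).\label{eq:marg}
\end{align}
The kernel $Q$ has a table for each of four cases: $a$ is shown first, only $a^-$ exists, $\tilde a=a^-$, or $\tilde a\ne a^-$. As in \cite{RV}, these conditions are imposed on the response law averaged over the pool.

\begin{defn}[Link]
The pair $(\tilde a,a)$ is a \emph{link} of $\sigma$ if $\tilde a$ exists and $\tilde a\neq a^-$. It starts at $\tilde a$ and ends at $a$.
\end{defn}

\begin{defn}[Worker Quality]
The class $\calQ(\theta_d,\theta_m)$ consists of the kernels such that $\delta(Q_t,Q_{t'})\ge\theta_d$ for $t\ne t'$ and
\begin{equation}\label{eq:gap}
I(Y_a;Y_{a^-},Y_b)-I(Y_a;Y_{a^-},Y_c)\ge2\theta_m
\end{equation}
for all labels, all orders, every link $(b,a)$, and every $c\ne b$ shown before $a$.
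\end{defn}

Condition \eqref{eq:gap} is the information gap of \cite{RV}, imposed separately at each object with two distinct parents. Some such restriction is needed. The formula in \cite{RV} minimizes over all objects, and read literally it is never positive, since the first object has no parents.

We assume throughout that $0\le\theta_d\le1/2$ and $0\le\theta_m\le10^{-3}$, not both zero. Better crowds belong to these classes as well. Define
\[
L=\log(\tau/\theta_m),\qquad \Delta_m=\theta_m/L,\qquad \Delta=\theta_d^2+\Delta_m,
\]
with $\Delta_m=0$ if $\theta_m=0$. Note that $e^L\ge2000$.

\subsection{Universal Clustering Performance}

A \emph{scheme} chooses each worker's order, possibly at random and as a function of all earlier responses. It then outputs a partition, and errs if this is not $P^*$.

\begin{defn}[Sample Complexity]
$N^*(\epsilon)$ is the least $n$ for which some scheme has error probability at most $\epsilon$ for every $Q\in\calQ(\theta_d,\theta_m)$ and every $P_T$.
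\end{defn}

\section{Workers with Memory}

We first show that links can be detected and that they determine the clustering. We then construct the crowds used in the converses.

\subsection{Information Clustering using Links}

For $b$ shown before $a^-$, and $c\ne b$ shown before $a$, put $I_{abc}=I(Y_a;Y_b\mid Y_{a^-},Y_c)$.

\begin{lemma}\label{lem:link}
If $(b,a)$ is a link, then $I_{abc}\ge2\theta_m$ for every $c$. Otherwise $I_{abc}=0$ for some $c$.
\end{lemma}
\begin{IEEEproof}
At a link, \eqref{eq:markov} gives $I(Y_a;Y_{a^-},Y_b,Y_c)=I(Y_a;Y_{a^-},Y_b)$, so $I_{abc}$ is the left side of \eqref{eq:gap}. Otherwise take $c=\tilde a$, or $c=a^-$ if $\tilde a$ does not exist.
\end{IEEEproof}

For a law $p$ of $(X,Y,Z)$, write $\bar p=p_{XZ}\,p_{Y|Z}$. Recall that $I_p(X;Y\mid Z)=D(p\|\bar p)$ is the minimum of $D(p\|p')$ over laws $p'$ with $I_{p'}(X;Y\mid Z)=0$. The next comparison is of the kind used in \cite{FO,SST}.

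\begin{lemma}\label{lem:hell}
Let $p,p'$ be laws on a product set of size at most $d$, with $I_{p'}(X;Y\mid Z)=0$. Put $w=(\sqrt p-\sqrt{\bar p})^2$ and $W=\sum w$. Then $W\le16h^2(p,p')$ and
\begin{equation}\label{eq:hell}
I_p(X;Y\mid Z)\le\sum w\Bigl(2+\log^+\frac p{\bar p}\Bigr)\le W\log\frac{e^2d}{W}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hell}.
\end{IEEEproof}

Links do not directly show whether two consecutive objects share a class. To settle this we use the orders
\[
\sigma_0=(1,2,3,4,\dots),\qquad\sigma_1=(2,1,4,3,\dots),\qquad\sigma_2=(1,3,2,5,4,\dots),
\]
in which an unpaired last object stays in place.

\begin{lemma}\label{lem:three}
The links of $\sigma_0,\sigma_1,\sigma_2$ determine $P^*$.
\end{lemma}
\begin{IEEEproof}
For $i<\ell$, let $\sigma^{(i)}$ be the one of $\sigma_1,\sigma_2$ that swaps $i$ and $i+1$. It shows exactly the objects $1,\dots,i-1$ before this pair. Mark $i$ if a link of $\sigma_0$ starts at $i$ or ends at $i+1$, or if a link of $\sigma^{(i)}$ starts at $i+1$ or ends at $i$. None of these events occurs if $T_i=T_{i+1}$. If $T_i\ne T_{i+1}$, any further member of either class, on either side of the pair, causes one of them. Thus $i$ is marked exactly when $T_i\ne T_{i+1}$ and the two objects are not both singleton clusters.

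Cut $[\ell]$ after each marked index. Each resulting interval has constant label or consists of singletons, and singletons touch no link. Let $[i,j]$ have constant label, with $i<j$. If $j<\ell$, a link of $\sigma^{(j)}$ ends at $j$. If $i>1$, a link of $\sigma^{(i-1)}$ starts at $i$. Also, $[\ell]$ cannot consist of singletons, as $\ell>\tau$. So an interval with at least two objects has constant label exactly when it touches a link or equals $[\ell]$.

We therefore know which pairs $(i,i+1)$ share a label. The graph formed by these pairs and the links of $\sigma_0$ has the clusters of $P^*$ as its components.
\end{IEEEproof}

\subsection{Workers with Rare Responses}

\begin{defn}[Rare-Response Kernel]
Each class has parameters $r\le1/20$ and $\alpha\le1/2$, a law $O$ on $\calY$, and a nonempty set $R$ of \emph{rare} symbols outside the support of $O$. Independently, each object is \emph{seeded} with probability $r$ and has a coin that shows heads with probability $\alpha$.
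\begin{itemize}
\item A seeded object receives a uniform symbol of $R$.
\item An unseeded object $a$ receives $Y_{\tilde a}$ if $Y_{\tilde a}\in R$ and its coin shows heads.
\item Every other object receives a fresh draw from $O$.
\end{itemize}
Each class starts from an independent fictitious response with the stationary law $(1-\pi)O+\pi\,\mathrm{Unif}(R)$, where $\pi=r/(1-(1-r)\alpha)\le2r$.
\end{defn}

The classes evolve as independent stationary Markov chains, so \eqref{eq:markov} and \eqref{eq:marg} hold.

\begin{lemma}\label{lem:rare}
At each link of a class with $r,\alpha>0$, the left side of \eqref{eq:gap} is at least $(1-3r)\,r\alpha\log\frac{\alpha|R|}{6r}$.
\end{lemma}
\begin{IEEEproof}
We may assume $\alpha|R|\ge6r$. Let $X_0,X_1,X_2$ be consecutive states of the chain. Since $a^-$ lies in another class, data processing shows that the gap is at least $I(X_2;X_1)-I(X_2;X_0)=I(X_2;X_1\mid X_0)$.

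Condition on a non-rare value of $X_0$; such values have total probability at least $1-2r$. The event $\{X_1=X_2\in R\}$ then has probability $u\ge r(1-r)\alpha$. Under the product of the conditional marginals it has probability $u'\le2r^2/|R|$. By data processing, the information between $X_1$ and $X_2$ is at least
\[
u\log(u/u')+(1-u)\log(1-u)\ge u\log\frac{u}{eu'}.
\]
The claim follows from $(1-r)/(2e)\ge1/6$.
\end{IEEEproof}

\section{Unified Worker Model}

\subsection{Clustering Algorithm}

Algorithm~\ref{alg} builds one partition from distances and another from links. Its only knowledge of the crowd is a bit $F$, equal to $1$ if $\theta_d^2\ge\Delta_m$ and to $0$ otherwise. Hats denote plug-in estimates. The running time is $O(\ell^3(n+q^4))$.

\begin{algorithm}[ht]
\caption{Clustering with three orders and $n=3m$ workers}\label{alg}
\begin{algorithmic}
\STATE Show each of $\sigma_0,\sigma_1,\sigma_2$ to $m$ workers, and set $\gamma\leftarrow\frac2m\bigl(q^4+\log(3\ell^4/\epsilon)\bigr)$
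\STATE Join $a,b$ if their empirical response laws under $\sigma_0$ are within $\sqrt{2\gamma}$ in $\delta$
\STATE $P_d\leftarrow$ the components of this graph
\STATE In each order, for $b$ shown before $a^-$, declare $(b,a)$ a link if $\min_c\hat I_{abc}>\gamma$
\STATE $P_m\leftarrow$ the partition built from the declared links as in Lemma~\ref{lem:three}
\STATE Output $P_d$ if $F=1$ or $P_d$ has $\tau$ clusters, and $P_m$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
Let $Q\in\calQ(\theta_d,\theta_m)$, $0<\epsilon<1$, and
\[
m\ge\frac{1024\,\bigl(q^4+\log(3\ell^4/\epsilon)\bigr)}{\Delta}.
\]
For every label vector, Algorithm~\ref{alg} errs with probability at most $\epsilon$. If all $\tau$ classes occur, this remains true when $F$ is set to $0$ regardless of the crowd.
\end{theorem}
\begin{IEEEproof}
For the empirical law $\hat p$ of $m$ samples on $d$ points, Agrawal \cite[Thm.~I.3]{Agr} proves $\E e^{sD(\hat p\|p)}\le(1-s/m)^{-(d-1)}$ for $0\le s<m$. Take $s=m/2$ and apply Markov's inequality and the union bound. With probability at least $1-\epsilon$, we have $D(\hat p\|p)\le\gamma$ for the responses to every set of at most four objects, in each of the three orders. Assume this event, and note that $\gamma\le\Delta/512$.

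Each empirical marginal is within $\sqrt{\gamma/2}$ of the true one in $\delta$. Hence $P_d$ splits no class, and it equals $P^*$ whenever it has $\tau$ clusters. If $\theta_d^2\ge\Delta_m$, then $\theta_d>2\sqrt{2\gamma}$. No two classes are then joined, and $P_d=P^*$.

Suppose instead that $\Delta_m>\theta_d^2$, so that $64\gamma\le\Delta_m/4$. For a pair that is not a link, Lemma~\ref{lem:link} gives a $c$ with $I_{abc}=0$. Then $\hat I_{abc}\le D(\hat p\|p)\le\gamma$, and the pair is rejected.

If a link were rejected, then for some $c$ the law $\hat p$ would lie within $\sqrt\gamma$ in $h$ of a conditionally independent law $p'$. This gives $h(p,p')\le2\sqrt\gamma$, and so $W\le64\gamma\le\Delta_m/4$. The last expression in \eqref{eq:hell} increases with $W$ in this range. Since $4e^2q^4/\Delta_m\le150Le^{4L}\le e^{5L}$, we would obtain
\[
2\theta_m\le\frac{\Delta_m}4\log\frac{4e^2q^4}{\Delta_m}\le\frac54\theta_m,
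\]
which is false. So all links are found and $P_m=P^*$. Both claims now follow from the output rule.
\end{IEEEproof}

The factor $L$ is caused by rare responses. If all entries of $Q$ are at least $\zeta>0$, then $p/\bar p\le1/\zeta$ in \eqref{eq:hell}, and the same proof works with $\theta_m/(2+\log(1/\zeta))$ in place of $\Delta_m$.

\subsection{Lower Bound on Sample Complexity}

An adaptive scheme can stretch one link across many objects, so the evidence about different objects is dependent. We handle this by tracking a set of objects about which nothing has yet been learned.

\begin{theorem}\label{thm:conv}
There is a kernel in $\calQ(\theta_d,\theta_m)$ such that, under the uniform prior on $\{1,2\}$, every scheme with error probability at most $\epsilon\le1/8$ has
\[
n\ge\frac{\log(\ell/\epsilon)}{6\cdot10^4\,\Delta}.
\]
The scheme may know both the kernel and the prior.
\end{theorem}
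\begin{IEEEproof}
\emph{The kernel.} Use a rare-response kernel with $\alpha=1/2$ and $r=10\Delta_m$ in every class. Put $\eta=\theta_d/(1-\pi)\le5/9$. Let $O_1,O_2$ be supported on $\{1,2\}$ with $O_1(1)=O_2(2)=(1+\eta)/2$, and let $R_1=R_2=\calY\setminus\{1,2\}$. For $t\ge3$, let $O_t$ be the point mass at $t$ and $R_t=\calY\setminus\{1,t\}$.

Then $\delta(Q_1,Q_2)=\theta_d$, and all other distances are at least $1-2\pi>1/2$. When $\theta_m>0$, Lemma~\ref{lem:rare} bounds the gap below by $4\Delta_m\log(Le^L/240)\ge2\theta_m$. So the kernel lies in $\calQ(\theta_d,\theta_m)$.

\emph{A genie.} For each object $a$, draw in advance the $n$ samples from $O_{T_a}$ that the workers may need. The two possible laws of this vector have overlap
\[
\rho=\sum\min(O_1^{\otimes n},O_2^{\otimes n})\ge\tfrac12\Bigl(\sum\sqrt{O_1^{\otimes n}O_2^{\otimes n}}\Bigr)^2=\tfrac12(1-\eta^2)^n\ge\tfrac12e^{-2n\theta_d^2}.
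\]
As in the usual erasure decomposition \cite{RU}, write each law as a mixture in which a common component has weight $\rho$. Let $U_0$ be the set of objects that use this component. The genie reveals $U_0$, all the samples, and all labels outside $U_0$.

Once the order for worker $j$ is chosen, the genie reveals that worker's seeds, seeded symbols, coins and fictitious responses. These are independent of the labels. It then passes through the objects in order. Call $a$ \emph{exposed} if it is seeded, or if the latest response of class $1$ or of class $2$ is rare when $a$ is shown. The genie reveals the label of every exposed object. Let $U_j$ be the unexposed part of $U_{j-1}$.

Whatever its label, an unexposed object receives its predrawn sample and leaves both latest responses non-rare. Hence every response, and every decision to reveal a label, is a function of what has been revealed so far. Given all revealed data, the labels in $U_j$ therefore remain i.i.d.\ uniform. Flipping one of them changes $P^*$, so
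\begin{equation}\label{eq:genie}
\Pr[U_n\ne\emptyset]\le2\epsilon.
\end{equation}

\emph{One worker.} Condition on the data revealed before worker $j$ and on her order. Suppose $k=|U_{j-1}|\ge1$. For $a\in U_{j-1}$, let $X_a$ indicate exposure, and put $K=\sum_aX_a$. By stationarity, $\E X_a\le r+2\pi\le5r$.

Let $a,b\in U_{j-1}$, with $a$ shown first and $d$ members of $U_{j-1}$ between them. Let $X_b'$ indicate that $b$ would be exposed if both latest responses were reset to non-rare just after $a$. Let $V$ indicate that, for at least one of the two classes, all its members among those $d$ objects show heads. A seed or a tail erases the effect of the reset within its class, so
\[
X_b'\le X_b\le X_b'+V,\qquad \E V\le2(3/4)^d.
\]
The pair $(X_b',V)$ depends only on objects shown after $a$, and is therefore independent of $X_a$. Thus $\mathrm{Cov}(X_a,X_b)\le2(3/4)^d\,\E X_a$. Summing gives $\mathrm{Var}\,K\le17\,\E K\le85rk$.

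Since $\E K\le k/4$, Chebyshev's inequality yields $\Pr[K>k/2]\le1360r/k$. When $K\le k/2$, we have $\log\frac{1+k}{1+k-K}\le2K/k$. Therefore
\begin{equation}\label{eq:drift}
\E\log\frac{1+k}{1+k-K}\le10r+\frac{1360r}{k}\log(1+k)\le1370r.
\end{equation}

\emph{All workers.} The size of $U_0$ is binomial with parameters $\ell$ and $\rho$. By Jensen's inequality,
\[
\E\log(1+|U_0|)\ge-\log\E\frac1{1+|U_0|}\ge\log\bigl((1+\ell)\rho\bigr).
\]
Summing \eqref{eq:drift} over the workers and using $\ell\ge3$,
\[
\Pr[U_n\ne\emptyset]\log(1+\ell)\ge\E\log(1+|U_n|)\ge\tfrac12\log(1+\ell)-13700\,n\Delta.
\]
With \eqref{eq:genie}, this gives $\log\ell\le54800\,n\Delta$. We also have
\[
2\epsilon\ge\Pr[1\in U_n]\ge\rho(1-5r)^n\ge\tfrac12e^{-70n\Delta}.
\]
Hence $\log(1/\epsilon)\le3\log(1/(4\epsilon))\le210\,n\Delta$. Adding the two bounds proves the theorem.
\end{IEEEproof}

\begin{corollary}\label{cor:order}
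For $\epsilon\le1/8$,
\[
N^*(\epsilon)=\Theta\left(\frac{\log(\ell/\epsilon)}{\theta_d^2+\theta_m/\log(\tau/\theta_m)}\right).
\]
The implied constants depend only on $\tau$, and are absolute when $\log(\ell/\epsilon)\ge\tau^4$.
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{thm:ach} and \ref{thm:conv}.
\end{IEEEproof}

Both limiting models of \cite{RV} are covered. When $\theta_m=0$, the hard crowd has no memory. When $\theta_d=0$, one may always output $P_m$, whose analysis does not use \eqref{eq:marg}.

\subsection{Necessity of the Design Choices}

Neither the third order nor the bit $F$ can be dropped in general. Call a sequence of schemes \emph{consistent} on a class of kernels if its error probability tends to zero for each kernel in the class and each prior.

\begin{prop}
Let $\tau\ge3$ and $\theta_d,\theta_m>0$. Schemes that use only two fixed orders are not consistent on $\calQ(0,\theta_m)$. No sequence of schemes is consistent on $\calQ(\theta_d,0)\cup\calQ(0,\theta_m)$.
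\end{prop}
\begin{IEEEproof}
In each case we exhibit two different partitions with the same response law. Start from the kernel of Theorem~\ref{thm:conv}.

For the first claim, give every class the chain of class $1$, but restart it from stationarity whenever $\tilde a=a^-$. The proof of Lemma~\ref{lem:rare} still applies, and the response law depends only on the links. Let $a,b$ be the first and second objects of the first order. Let $c$ be the neighbor of $a$ in the second order on the side where $b$ lies, possibly $c=b$. Put all remaining objects in one cluster. Splitting the cluster $\{a,b,c\}$ into $\{a\}$ and $\{b,c\}$ changes no link of either order.

For the second claim, making class $2$ respond i.i.d.\ from $Q_2$ gives a kernel in $\calQ(\theta_d,0)$. Giving class $3$ the chain of class $2$ instead gives a kernel in $\calQ(0,\theta_m)$. The labels $(2,2,1,\dots,1)$ under the former and $(2,3,1,\dots,1)$ under the latter produce the same law in every order.
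\end{IEEEproof}

\section{Error Exponent}

We now seek the leading constant as $\epsilon\to0$. Let $E_-$ and $E_+$ be the lower and upper limits of $\log(1/\epsilon)/N^*(\epsilon)$. Put $\lambda=2\theta_m/\log(1/\theta_m)$, with $\lambda=0$ if $\theta_m=0$, and
\[
\Lambda=\max_{0\le s\le1}\{s\lambda+s(1-s)\theta_d^2\}=
\begin{cases}(\lambda+\theta_d^2)^2/(4\theta_d^2),&\lambda<\theta_d^2,\\ \lambda,&\lambda\ge\theta_d^2.\end{cases}
\]
In this section $\tau$ and $\ell>3\tau$ are fixed, $\kappa=\sqrt{3\tau/\ell}$, and asymptotic notation refers to $(\theta_d,\theta_m)\to(0,0)$ in any manner. The Chernoff information is $C(\mu,\mu')=\sup_{0<s<1}\bigl(-\log\sum\mu^s\mu'^{1-s}\bigr)$.

\subsection{Clustering using Random Orders}

The first lemma says that a random order nearly always separates two partitions by a link. The second says that, between nearby laws, such a link creates an event of probability at least about $\lambda$ that is far less likely without it.

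\begin{lemma}\label{lem:random}
Let $P\ne P'$ be partitions of $[\ell]$ with at most $\tau$ clusters each. After possibly exchanging $P$ and $P'$, a uniformly random order has, with probability at least $1-\kappa$, a link under $P$ that is not a link under $P'$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:random}.
\end{IEEEproof}

\begin{lemma}\label{lem:event}
Let $\theta_m\to0$ through positive values. Let $p,p'$ be corresponding laws on a fixed finite set, with $I_p(X;Y\mid Z)\ge2\theta_m$, $I_{p'}(X;Y\mid Z)=0$ and $h^2(p,p')=O(\lambda)$. Along a subsequence, some fixed set $B$ satisfies
\[
(1-o(1))\lambda\le p(B)=O(\lambda),\qquad p'(B)=o(\lambda).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hell}.
\end{IEEEproof}

\begin{theorem}\label{thm:expach}
$E_-\ge(1-\kappa-o(1))\Lambda$. This is achieved with independent uniformly random orders.
\end{theorem}
\begin{IEEEproof}
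\emph{The decoder.} Each worker yields a sample $(\sigma,Y^\ell)$ in a finite set $\Omega$. Let $\mathcal M_P$ be the set of its possible laws when $P^*=P$. Let $C_*$ be the infimum of $C(\mu,\mu')$ over $\mu\in\mathcal M_P$, $\mu'\in\mathcal M_{P'}$ and $P\ne P'$. For every law $\nu$, Jensen's inequality gives
\[
sD(\nu\|\mu)+(1-s)D(\nu\|\mu')\ge-\log\sum\mu^s\mu'^{1-s}.
\]
So at most one $P$ has a $\mu\in\mathcal M_P$ with $D(\hat\mu\|\mu)<C_*$, where $\hat\mu$ is the empirical law. Following Hoeffding \cite{Hoe}, output this $P$ if it exists. By the method of types \cite[Ch.~11]{CT}, the error probability is at most $(n+1)^{|\Omega|}e^{-nC_*}$. Hence $E_-\ge C_*$.

\emph{Passing to a limit.} Suppose the theorem fails. Then along some sequence of qualities there are laws $\mu,\mu'$ as above with $\lim C(\mu,\mu')/\Lambda<1-\kappa$. In particular $h^2(\mu,\mu')\le2C(\mu,\mu')=O(\Lambda)$. Along a subsequence the two label vectors are fixed, and
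\[
\mu,\mu'\to\mu_0,\qquad\frac{\mu-\mu'}{\sqrt\Lambda}\to v,\qquad\frac{\theta_d^2}\Lambda\to x_d,\qquad\frac\lambda\Lambda\to x_m.
\]
Here $x_d\le4$, $x_m\le1$, and $\max_s\{sx_m+s(1-s)x_d\}=1$. The pointwise bound $|\mu-\mu'|\le h(\mu,\mu')(\sqrt\mu+\sqrt{\mu'})$ shows that $v$ is finite and vanishes outside the support $\Omega_0$ of $\mu_0$.

Put $\chi^2=\sum_{\Omega_0}v^2/\mu_0$, and write $\E_0$ for expectation under $\mu_0$. By Cauchy--Schwarz, every function $f$ on $\Omega$ satisfies
\begin{equation}\label{eq:cs}
\Bigl(\sum vf\Bigr)^2\le\chi^2\,\E_0f^2.
\end{equation}

\emph{The contribution of distance.} We claim that
\begin{equation}\label{eq:chi}
\chi^2\ge2(1-\kappa)x_d.
\end{equation}
Assume $x_d>0$. Renaming objects within a cluster of $P$, in both the order and the responses, preserves $\mu$. The same holds for $P'$ and $\mu'$. Let $J$ be a cluster of the finest common coarsening of $P$ and $P'$ on which the two differ, and let $k=|J|$. Then $\mu_0$ is invariant under all permutations of $J$.

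Call two objects \emph{discordant} if they share a cluster in exactly one of $P,P'$. The discordant pairs form a connected graph on $J$. Indeed, $J$ is divided into at least two cells of the common refinement, these cells are connected through shared clusters, and all pairs across two cells that share a cluster are discordant.

Let $v_a$ be the marginal of $v$ on $Y_a$. By \eqref{eq:marg} and the distance condition, every discordant pair has a set $S\subseteq\calY$ with
\begin{equation}\label{eq:disc}
(v_a-v_b)(S)=\tfrac12\|v_a-v_b\|_1\ge\sqrt{x_d}.
\end{equation}

\emph{Case $k\ge4$.} Let $Q_0$ be the common marginal of the $Y_a$, $a\in J$, under $\mu_0$, and let $\|\cdot\|$ be the norm of $L^2(Q_0)$. With all sums over $J$, put
\[
g_a=\frac{v_a-k^{-1}\sum_bv_b}{Q_0},\qquad G=\sum_a\|g_a\|^2,\qquad f=\sum_ag_a(Y_a).
\]
Then $\sum_ag_a=0$ and $\sum vf=G$. The form $\Gamma(g,g')=\E_0[g(Y_a)g'(Y_b)]$ is the same for all $a\ne b$ in $J$. From $\E_0(\sum_ag(Y_a))^2\ge0$ we get $\Gamma(g,g)\ge-\|g\|^2/(k-1)$. Hence
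\[
\E_0f^2=G-\sum_a\Gamma(g_a,g_a)\le\frac{k}{k-1}G.
\]
There are at least $k-1$ discordant pairs, and each has $\|g_a-g_b\|\ge\|v_a-v_b\|_1\ge2\sqrt{x_d}$. Thus $G=k^{-1}\sum_{a<b}\|g_a-g_b\|^2\ge4x_d(k-1)/k$. Now \eqref{eq:cs} gives $\chi^2\ge4x_d(1-1/k)^2\ge2x_d$.

\emph{Case $k\le3$.} One of the two partitions has a singleton cluster $\{c\}\subset J$. Under the corresponding law, $Y_c$ is independent of the earlier responses given $(\sigma,Y_{c^-})$. This property passes to the limit $\mu_0$, and by symmetry it then holds for every $c\in J$.

Take a discordant pair $a,b\in J$ and $S$ as in \eqref{eq:disc}. For $c\in\{a,b\}$, put
\[
\varphi_c=\mu_0(Y_c\in S\mid\sigma,Y_{c^-}),\qquad f_c=\mathbf 1\{Y_c\in S\}-\varphi_c,
\]
omitting $Y_{c^-}$ when $c$ is shown first. Let $H$ be the event that $a,b$ are not adjacent in $\sigma$, which has probability $1-2/\ell$. Let $f=\mathbf 1_H(f_a-f_b)$.

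Given $\sigma$, the later of $f_a,f_b$ has $\mu_0$-mean zero conditionally on all earlier responses, and each has second moment at most $1/4$. So $\E_0f^2\le(1-2/\ell)/2$.

By \eqref{eq:marg}, the marginal of $v$ on $(\sigma,Y_c)$ is $v_c/\ell!$ for every object $c$ and every order. On $H$, exchanging $a$ and $b$ gives $b$ the former predecessor of $a$, and turns $\varphi_a$ into $\varphi_b$. Hence $\sum v\mathbf 1_H(\varphi_a-\varphi_b)=0$, and $\sum vf\ge(1-2/\ell)\sqrt{x_d}$. Now \eqref{eq:cs} gives $\chi^2\ge2(1-2/\ell)x_d$. Since $2/\ell\le\kappa$, this proves \eqref{eq:chi}.

\emph{The contribution of memory.} Suppose $x_m>0$, so that $\Lambda=O(\lambda)$. Name the partitions as in Lemma~\ref{lem:random}. Fix an order with a link $(b,a)$ under $P$ but not under $P'$. By Lemma~\ref{lem:link}, some $I_{abc}$ is zero under $\mu'$ and at least $2\theta_m$ under $\mu$. The two laws conditioned on this order have $h^2\le\ell!\,h^2(\mu,\mu')=O(\lambda)$, so Lemma~\ref{lem:event} applies.

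Do this in turn for each such order and take the union of the resulting events. Along a subsequence we obtain a fixed $B\subseteq\Omega$ with
\[
(1-\kappa-o(1))\lambda\le\mu(B)=O(\lambda),\qquad\mu'(B)=o(\lambda).
\]
Since $\mu(B)\to0$, the set $B$ is disjoint from $\Omega_0$. If $x_m=0$, take $B=\emptyset$.

\emph{Combining the two.} For fixed $0<s<1$,
\[
C(\mu,\mu')\ge1-\sum\mu^s\mu'^{1-s}=\sum\bigl[s\mu+(1-s)\mu'-\mu^s\mu'^{1-s}\bigr].
\]
The summands, which are those of the Chernoff--Hellinger divergence \cite{AS}, are nonnegative. By Taylor expansion, those in $\Omega_0$ add up to $(\frac12s(1-s)\chi^2+o(1))\Lambda$. By H\"older's inequality, those in $B$ add up to at least $s\mu(B)-\mu(B)^s\mu'(B)^{1-s}$. Therefore
\[
\lim C(\mu,\mu')/\Lambda\ge(1-\kappa)\{sx_m+s(1-s)x_d\}.
\]
The supremum of the right side over $s$ is $1-\kappa$, a contradiction.
\end{IEEEproof}

\subsection{Lower Bound on Sample Complexity}

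The matching bound comes from deciding whether two unusual objects belong together. The workers in it are more likely to skip an object if they skipped the last one of its class.

\begin{theorem}\label{thm:expconv}
If $\tau\ge3$, then $E_+\le(1+o(1))\Lambda$.
\end{theorem}
\begin{IEEEproof}
Fix $\beta>0$, and set
\[
\alpha=1/\log(1/\theta_m),\qquad r=2(1+\beta)\theta_m,\qquad\eta=(1+\beta)\theta_d,
\]
with $\alpha=0$ if $\theta_m=0$. Let $Q$ be the rare-response kernel with these $r,\alpha$, with $R=\{\xi\}$, and with every $O_t$ supported on $\{1,2\}$. Take $O_2(1)=1/2$, and $O_t(1)=1/(t+2)$ for $t\ne2$. Two successive members of a class are both skipped with probability
\[
u=\pi(r+(1-r)\alpha)=(1+\beta+o(1))\lambda.
\]

Obtain $Q'$ by changing classes $2$ and $3$ only. Set $O'_2(1)=O'_3(2)=(1+\eta)/2$. Give both classes the stationary skip probability $\pi'<1/2$ that solves $\pi'(1-\pi')=\pi-u$. Their seed probability is then $\pi'(1-\alpha)/(1-\alpha\pi')=(1+o(1))r$.

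By Lemma~\ref{lem:rare}, all gaps in both kernels are at least $2(1+\beta-o(1))\theta_m$. Also $\delta(Q_2',Q_3')=(1-\pi')\eta$, and all other distances within either kernel are bounded away from zero. So both kernels eventually lie in $\calQ(\theta_d,\theta_m)$.

Compare the labels $(2,2,1,\dots,1)$ under $Q$ with $(2,3,1,\dots,1)$ under $Q'$. The responses to class $1$ have the same law in both, and are independent of $(Y_1,Y_2)$. Let $\nu,\nu'$ be the two laws of $(Y_1,Y_2)$. With $z=(1-\pi')^2$, the skip patterns have the following probabilities:
\[
\begin{array}{c|ccc}
&\text{both skipped}&\text{only a specified one skipped}&\text{neither skipped}\\\hline
\nu&u&\pi-u&z+\pi'^2-u\\
\nu'&\pi'^2&\pi-u&z
\end{array}
\]
Given the pattern, the other answers are independent draws from $O_2$ under $\nu$, and from $O_2',O_3'$ under $\nu'$. In particular, neither law depends on the order.

Take the uniform prior on $\{1,2,3\}$. By simulating class $1$, we turn any scheme with error at most $\epsilon$ into a test of $\nu^{\otimes n}$ against $\nu'^{\otimes n}$ with both errors at most $3^\ell\epsilon$. By Chernoff's theorem \cite[Sec.~11.9]{CT}, the least sum of these errors is $\exp(-nC(\nu,\nu')+o(n))$ as $n\to\infty$. Hence $E_+\le C(\nu,\nu')$.

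Each unskipped answer contributes to $\sum\nu^s\nu'^{1-s}$ the factor
\[
\rho_s=\tfrac12\bigl[(1+\eta)^{1-s}+(1-\eta)^{1-s}\bigr]=1-\tfrac12s(1-s)\eta^2+O(\eta^4),
\]
and $\rho_s\le1$. Discarding the outcome $(\xi,\xi)$, we get, uniformly in $s$,
\[
\sum\nu^s\nu'^{1-s}\ge\rho_s^2\bigl[(z-u)^sz^{1-s}+2(\pi-u)\bigr]=\rho_s^2\bigl[1-su+O(\theta_m^2)\bigr].
\]
Since $\theta_m^2+\theta_d^4=o(\Lambda)$,
\[
C(\nu,\nu')\le\max_s\{su+s(1-s)\eta^2\}+o(\Lambda)\le\bigl((1+\beta)^2+o(1)\bigr)\Lambda.
\]
As $\beta>0$ is arbitrary, the theorem follows.
\end{IEEEproof}

\begin{corollary}
Let $\tau\ge3$. As $\epsilon\to0$, then $(\theta_d,\theta_m)\to(0,0)$, and then $\ell\to\infty$, the upper and lower limits of $\Lambda N^*(\epsilon)/\log(1/\epsilon)$ both equal $1$. In particular, for a crowd that offers only memory,
\[
N^*(\epsilon)\sim\frac{\log(1/\theta_m)\log(1/\epsilon)}{2\theta_m}.
\]
\end{corollary}
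\begin{IEEEproof}
Combine Theorems~\ref{thm:expach} and \ref{thm:expconv}, noting that $\kappa\to0$.
\end{IEEEproof}

\section{Conclusion}

We have determined the order of the sample complexity in the unified worker model of \cite{RV}, and its leading constant at high reliability. Up to constants, memory quality $\theta_m$ is worth as much as distance quality $\sqrt{\theta_m/\log(1/\theta_m)}$. Choosing the presentation orders adaptively improves neither the order of the cost nor, for many objects, the leading term of the exponent.

Three questions remain. We have not found the leading constant when $\ell\to\infty$ at fixed $\epsilon$. We have not optimized the additive term $q^4$ in Theorem~\ref{thm:ach}. Finally, the decoder of Theorem~\ref{thm:expach} uses both qualities and searches over all partitions, and we do not know an efficient decoder with the same exponent.

\appendices

\section{Conditional Information and Hellinger Distance}\label{app:hell}

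We ignore points with $\bar p=0$, where $p=0$ too. Where $p>0$,
\begin{equation}\label{eq:ratio}
\frac p{\bar p}(x,y,z)=\frac{p(x,y,z)\,p(z)}{p(x,z)\,p(y,z)}\le\frac{p(z)}{p(x,y,z)}.
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hell}]
Since $p'=p'_{XZ}p'_{Y|Z}$, the triangle inequality through $p'$ and $p_{XZ}p'_{Y|Z}$ gives
\[
h(p,\bar p)\le h(p,p')+h(p'_{XZ},p_{XZ})+h(p_Zp'_{Y|Z},p_{YZ}).
\]
The last term is at most $h(p_Z,p'_Z)+h(p'_{YZ},p_{YZ})$. So $h(p,\bar p)\le4h(p,p')$.

Next, for $y\ge0$,
\[
2y^2\log y-y^2+1\le(y-1)^2(2+2\log^+y).
\]
For $0<y\le1$ this says that $(3y-1)(y-1)/(2y^2)-\log y\ge0$. That function vanishes at $1$ and has derivative $-(y-1)^2/y^3$. For $y\ge1$ it says that $2(2y-1)\log y\le(3y-1)(y-1)$, which follows from $2\log y\le y-1/y$ and $y+1/y\ge2$. Put $y=\sqrt{p/\bar p}$, multiply by $\bar p$, and sum. This is the first inequality of \eqref{eq:hell}.

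Where $p>\bar p$ we have $w\le p$, so \eqref{eq:ratio} gives $p/\bar p\le1/w$. The second inequality then follows from $\sum w\log(1/w)\le W\log(d/W)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:event}]
By Lemma~\ref{lem:hell}, $W=O(\lambda)$. Pass to a subsequence along which $p/\bar p$ and $p/\lambda$ converge in $[0,\infty]$ at every point, reading $0/0$ as $0$. Let $B$ be the set of points where $p/\bar p\to\infty$ and $\lim p/\lambda>0$.

Consider the middle sum in \eqref{eq:hell}. A point where $p/\bar p$ stays bounded contributes $O(\lambda)$. At any other point $w\sim p$, so $p=O(\lambda)$. By \eqref{eq:ratio}, its contribution is at most
\[
p\bigl(2+\log(1/p)\bigr)=\bigl(p/\lambda+o(1)\bigr)\,\lambda\log(1/\lambda).
\]
Since $\lambda\log(1/\lambda)\sim2\theta_m$, we obtain $(1-o(1))\lambda\le p(B)=O(\lambda)$.

Let $(x,y,z)\in B$. Every event $S$ satisfies $|\sqrt{p'(S)}-\sqrt{p(S)}|=O(\sqrt\lambda)$. Both $p(x,z)$ and $p(y,z)$ are at least a constant multiple of $\lambda$, so $p'(x,z)=O(p(x,z))$ and $p'(y,z)=O(p(y,z))$. By \eqref{eq:ratio}, $p(z)/\lambda\to\infty$, so $p'(z)\sim p(z)$. Therefore
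\[
p'(x,y,z)=\frac{p'(x,z)\,p'(y,z)}{p'(z)}=O(\bar p(x,y,z))=o(\lambda),
\]
as required.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

\begin{IEEEproof}
Let $A$ be a largest set that is a cluster of exactly one of the partitions, say $P$, and let $k=|A|$. By maximality, no cluster of $P'$ contains $A$. Given the relative order of $A$, some two successive members of $A$ therefore lie in different clusters of $P'$. They form the required link unless they are adjacent, which has probability $\binom{\ell-1}{k-1}/\binom\ell k=k/\ell$. This settles the case $k\le\sqrt{3\tau\ell}$.

Otherwise, choose a cluster $A'$ of $P'$ with $g=|A\cap A'|\ge k/\tau$. Exchange $(P,A)$ with $(P',A')$ if necessary, so that $j=|A'\setminus A|\ge|A\setminus A'|$. Then $j\ge1$.

Order $A$ first. At least $g-1$ pairs of successive members of $A$ include a member of $A'$. If an object of $A'\setminus A$ falls between such a pair, the pair is a link under $P$ and not under $P'$. Insert these $j$ objects one at a time into uniformly chosen slots. Until one succeeds, there are at least $g-1$ good slots and at most $2j+1$ others. By Bernoulli's inequality, all fail with probability at most
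\[
\Bigl(1+\frac{g-1}{2j+1}\Bigr)^{-j}\le\frac3{g+2}\le\frac{3\tau}k<\kappa,
\]
which proves the lemma.
\end{IEEEproof}

\end{document}
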